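# Exact Lifting of Partition Inequalities for the Integer Knapsack Cover Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaman proved that the lifted rounding inequalities define facets of the integer knapsack cover polyhedron when the smallest capacity $c_1$ is 1. We extend this theorem to arbitrary $c_1$. If $c_j>c_1$ divides none of $b,\dots,b+c_1-1$, where $b$ is the demand, we describe all facets that lift the partition inequality of items 1 and $j$. They are the vertices of an explicit system in which each constraint uses at most $c_1$ further units. This is a case of a dichotomy for partition inequalities of any length. If a simple regularity condition holds, the number of units needed is at most the last residual demand. For every fixed type of partition inequality that violates the condition, computing one lifted facet is NP-hard. We also give necessary and sufficient facet conditions for the lifted rounding inequalities, and for the $n$-step mixed integer rounding inequalities whose parameters are capacities. Finally, we show that for unrestricted data it is NP-hard to compute any nontrivial facet.

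**Key words.** integer knapsack cover polyhedron, partition inequalities, facets, lifting, computational complexity

**AMS subject classifications.** 90C10, 90C57, 90C60

## 1. Introduction

This paper is about constructing facets of the integer knapsack cover polyhedron when no item has unit capacity. Let $N=\{1,\dots,n\}$ index items with positive integer capacities $c_i$, and let $b$ be a positive integer demand. Put

$$X=\Big\{x\in\mathbb Z^n_+:\sum_{i\in N}c_ix_i\ge b\Big\},\qquad PX=\operatorname{conv}(X).$$

A reduction of Mazur [13] allows us to assume $c_1<\dots<c_n<b$. The polyhedron $PX$ is full-dimensional. A facet is *nontrivial* if it is not defined by a nonnegativity constraint.

Write $\rho_j(a)=a-\lfloor a/c_j\rfloor c_j$. For $j\in N$ with $\rho_j(b)>0$, Yaman [17] derives the *lifted rounding inequality*

$$\sum_{i\in N}\Big(\rho_j(b)\Big\lfloor\frac{c_i}{c_j}\Big\rfloor+\min\{\rho_j(c_i),\rho_j(b)\}\Big)x_i\ \ge\ \rho_j(b)\Big\lceil\frac b{c_j}\Big\rceil. \tag{1}$$

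Theorem 8 of [17] states that (1) defines a facet if $c_1=1$. For general capacities, Theorem 10 of [17] lifts the 2-partition inequalities with a subadditive upper bound on their lifting function. This gives valid inequalities, which need not define facets.

Partition inequalities are due to Pochet and Wolsey [16], who show that they give all nontrivial facets when the capacities are divisible. Agra and Constantino [1] lift inequalities of two-variable knapsack sets with superadditive functions. Dash and Günlük [6] introduce the two-step mixed integer rounding (MIR) inequalities, and Kianfar and Fathi [11] extend them to $n$ steps. Atamtürk and Kianfar [3] obtain facets from this construction for knapsack sets with a continuous variable.

The closest work is that of Kianfar [10]. He shows that $n$-step MIR produces the partition inequalities in the divisible case, and he identifies $n$-step MIR facets for arbitrary capacities. In that approach a single function supplies all coefficients. We seek all facets that lift a given partition inequality, and the corresponding MIR inequality need not be among them (Example 1).

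For the 0/1 knapsack polytope, Zemel [19] computes lifted cover facets in polynomial time. Hardness is known there for prescribed lifting sequences [5] and for recognizing facets [4]. Our hardness results concern algorithms that are free to choose which facet to return.

To each partition inequality we attach a residual demand $r$, which is at most the smallest capacity involved, and a list of nonnegative gaps. We call it regular if no gap lies strictly between $0$ and $r$. Our results are as follows.

- In the regular case, all facet-defining liftings are determined by the lifting constraints that use at most $r$ units (Theorem 1). Yaman's facet theorem belongs to the case $r=1$. The result is new for $r\ge2$, where the lifting function need not be subadditive.
- For every $j>1$ such that $c_j$ divides none of $b,\dots,b+c_1-1$, this gives a facet through $\lceil b/c_j\rceil e_j$ in time $n^{c_1}$ times a polynomial (Corollary 3). For $c_1=1$, both the hypothesis and the facet are Yaman's.
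- We determine the dimension of the face defined by (1), with no assumption on $c_1$. We do the same for every $n$-step MIR inequality whose parameters are capacities (Theorem 2).
- Regularity cannot be weakened. For every fixed irregular choice of gaps and residual, computing one facet-defining lifting is NP-hard. This happens already for $c_1=2$ (Theorem 4 and Corollary 5).

Section 2 develops the lifting function and section 3 proves the main theorem. Section 4 treats lifted rounding and MIR inequalities. Section 5 contains the lower bounds, and section 6 closes with two questions.

## 2. General results on lifting

We write inner products by juxtaposition, denote unit vectors by $e_i$, and put $|x|=\sum_i x_i$.

Let $J=(j_1,\dots,j_p)$ be a sequence of items with $j_1>\dots>j_p$, and put $d_t=c_{j_t}$. Starting from $r_0=b$, define

$$k_t=\lceil r_{t-1}/d_t\rceil,\qquad r_t=r_{t-1}-(k_t-1)d_t\qquad(t=1,\dots,p).$$

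The *residual* of $J$ is $r=r_p$, so $1\le r\le d_p$. The *gaps* are

$$g_t=d_t-k_{t+1}d_{t+1}\quad(t<p),\qquad g_p=d_p.$$

We call $J$ a *chain* if all gaps are nonnegative. This is the validity condition of Pochet and Wolsey [16]. The *type* of a chain is $(g_1,\dots,g_p;r)$. The chain and its type are *regular* if every gap is either $0$ or at least $r$.

Every integer tuple with $g_t\ge0$ and $1\le r\le g_p$ occurs as a type, with any prescribed $k_1,\dots,k_p\ge2$. To realize it, take

$$d_p=g_p,\qquad d_t=k_{t+1}d_{t+1}+g_t\quad(t<p),\qquad b=r+\sum_t(k_t-1)d_t. \tag{2}$$

Fix a chain. Let $K_t=\prod_{\ell>t}k_\ell$ for $0\le t\le p$, so $K_p=1$. Write $K=(K_1,\dots,K_p)$, $d=(d_1,\dots,d_p)$ and $\bar q=(k_1-1,\dots,k_p-1)$. Let $N^0$ be the set of items outside the chain. The *partition inequality* of $J$ is $\sum_tK_tx_{j_t}\ge K_0$, and a *lifting* of it is an inequality

$$\sum_{t=1}^pK_tx_{j_t}+\sum_{i\in N^0}\alpha_ix_i\ge K_0. \tag{3}$$

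Our first lemma records the carries in mixed radix arithmetic.

**Lemma 1.** *For $v\in\mathbb Z^p$, let $w_t=K_t^{-1}\sum_{\ell\le t}K_\ell v_\ell$. Then $w$ is integral, $w_p=Kv$, and $dv=\sum_tg_tw_t$. If $v\le\bar q$ and $Kv\ge0$, then $w\ge0$, and hence $dv\ge d_p\,Kv$.*

*Proof.* With $w_0=0$ we have $v_t=w_t-k_tw_{t-1}$. This gives integrality and the formula for $dv$. Telescoping gives $\sum_{\ell>t}K_\ell(k_\ell-1)=K_t-1$. So, under the additional assumptions, $K_tw_t\ge Kv-(K_t-1)>-K_t$, and $w_t\ge0$. ∎

For $h\in\{0,\dots,K_0-1\}$, let $q(h)$ be the unique integer vector with $0\le q(h)\le\bar q$ and $Kq(h)=h$. Put $D(h)=d\,q(h)$. Applying Lemma 1 to $q(h+1)-q(h)$ and to $q(h)-y$ gives

$$D(h+1)\ge D(h)+d_p,\qquad D(h)=\max\{dy:y\in\mathbb Z^p_+,\ Ky\le h\}, \tag{4}$$

the first for $h<K_0-1$. Since $q(h)+q(K_0-1-h)=\bar q$, we also have

$$D(h)+D(K_0-1-h)=d\bar q=b-r. \tag{5}$$

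For integers $a\ge0$, the *lifting function* is

$$\Phi(a)=K_0-\min\{Ky:y\in\mathbb Z^p_+,\ dy\ge b-a\}.$$

Call $a$ *open* if $D(h)<a<D(h)+r$ for some $h$. By (4), this $h$ is unique, and we put $\theta(a)=a-D(h)\in\{1,\dots,r-1\}$. Open numbers are smaller than $b$. For $p=2$, part (i) below corresponds to Lemma 2 of [17].

**Lemma 2.** *Let $a,a'\ge0$ be integers.*

(i) *$\Phi(a)$ is the number of $h\in\{0,\dots,K_0-1\}$ with $D(h)+r\le a$. In particular, $\Phi(0)=0$, and $a=D(\Phi(a))+\theta(a)$ if $a$ is open.*

(ii) *$\Phi(a+a')\le\Phi(a)+\Phi(a')+1$. If $a'$ is not open, then $\Phi(a+a')\le\Phi(a)+\Phi(a')$.*

*Proof.* The vector $y=k_1e_1$ covers $b$, so $0\le\Phi\le K_0$. Let $0\le h<K_0$. By (4), $\Phi(a)\ge h+1$ if and only if $D(K_0-1-h)\ge b-a$. By (5), this means $a\ge D(h)+r$, which proves (i).

For (ii), let $h=\Phi(a')$. The case $h=K_0$ is trivial, so assume $h<K_0$. Then $a'<D(h)+r$, so $y=q(h)+e_p$ satisfies $dy\ge a'$ and $Ky=h+1$. If $a'$ is not open, then $a'\le D(h)$ and we take $y=q(h)$ instead. Adding $y$ to an optimal solution for $\Phi(a+a')$ gives a feasible solution for $\Phi(a)$. Hence $\Phi(a+a')\le\Phi(a)+Ky$. ∎

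The function $\Phi$ can be evaluated with $p$ divisions. Put $a_0=a$ and

$$q_t=\min\{k_t-1,\lfloor a_{t-1}/d_t\rfloor\},\qquad a_t=a_{t-1}-q_td_t.$$

This produces the lexicographically largest $q$ with $0\le q\le\bar q$ and $dq\le a$. So $h=Kq$ is the largest index with $D(h)\le a$. Then $\Phi(a)=h$ if $a_p<r$, and $\Phi(a)=h+1$ otherwise. The number $a$ is open exactly when $0<a_p<r$.

Let $L=\{i\in N^0:c_i\text{ is open}\}$. For $x\in\mathbb Z^L_+$, define

$$G(x)=\Phi\Big(\sum_{i\in L}c_ix_i\Big)-\sum_{i\in L}\Phi(c_i)x_i,$$

and let

$$\Gamma=\{\gamma\in\mathbb R^L:\gamma x\ge G(x)\text{ for all }x\in\mathbb Z^L_+\}.$$

The constraints for $x=e_i$ say that $\gamma\ge0$. We study the inequalities

$$\sum_{t=1}^pK_tx_{j_t}+\sum_{i\in N^0}\Phi(c_i)x_i+\sum_{i\in L}\gamma_ix_i\ge K_0. \tag{6}$$

The next statement adapts the classical correspondence between lifted facets and vertices; see Zemel [18] for the 0/1 case.

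**Proposition 1.** *For any chain, the facet-defining liftings are exactly the inequalities (6) in which $\gamma$ is a vertex of $\Gamma$. Every valid lifting is dominated by a convex combination of these. For $\gamma\in\Gamma$, the face of $PX$ defined by (6) has dimension*

$$n-1-|L|+\operatorname{rank}\{x\in\mathbb Z^L_+:\gamma x=G(x)\}. \tag{7}$$

*Proof.* Inequality (3) is valid if and only if $\alpha x\ge\Phi(cx)$ for all $x\in\mathbb Z_+^{N^0}$. The unit vectors give $\alpha_i\ge\Phi(c_i)\ge0$. As $\Phi$ is constant from $b$ on, the constraints with $cx<2b$ imply the others. So the valid vectors $\alpha$ form a pointed polyhedron whose recession cone is the nonnegative orthant. Repeated use of Lemma 2(ii) gives

$$\Phi(cx)\le\Phi\Big(\sum_{i\in L}c_ix_i\Big)+\sum_{i\in N^0\setminus L}\Phi(c_i)x_i. \tag{8}$$

This polyhedron is therefore the translate of $\Gamma\times\mathbb R_+^{N^0\setminus L}$ by $(\Phi(c_i))_{i\in N^0}$.

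Since $K_0>0$, the dimension of the face of a valid lifting is one less than the rank of its tight points in $X$. The vectors

$$y^t=(k_1-1,\dots,k_{t-1}-1,k_t,0,\dots,0),\qquad t=1,\dots,p,$$

are linearly independent and satisfy $dy^t\ge b$ and $Ky^t=K_0$. The projections of the tight points onto $N^0$ are the $x$ with $\alpha x=\Phi(cx)$. So the dimension is $p-1+\operatorname{rank}\{x:\alpha x=\Phi(cx)\}$. It equals $n-1$ exactly when $\alpha$ is a vertex. The first two assertions follow.

For (6), the tight projections include $e_i$ for all $i\in N^0\setminus L$. By (8), the restriction of a tight projection to $L$ is again tight. This gives (7). ∎

## 3. Lifted partition inequalities

Proposition 1 alone is of little use, because the vectors $x$ needed to describe $\Gamma$ can contain a number of units that grows with $b$. We now show that for a regular chain, $\Phi$ has a weak form of subadditivity that rules this out. The pigeonhole step is the one behind Gomory's bound on irreducible points of group problems [8]. Here two partial sums with the same value of $\theta$ need not differ by a removable block, and we compensate by splitting the sum into three parts.

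**Lemma 3.** *Let $J$ be regular, and let $A=a_1+\dots+a_m$ be a sum of $m>r$ positive integers. The terms can be partitioned into two or three nonempty groups whose sums $A_1,A_2,\dots$ satisfy $\Phi(A)\le\sum_\ell\Phi(A_\ell)$.*

*Proof.* If some nonempty proper subset of the terms has a sum that is not open, apply Lemma 2(ii) to this subset and its complement. So assume that all such sums are open.

The $m-1\ge r$ partial sums $a_1+\dots+a_s$, $1\le s<m$, have $\theta$-values in $\{1,\dots,r-1\}$. Hence two of them, $P<P'$, satisfy $\theta(P)=\theta(P')$. The sum $B=P'-P$ is also open. Put

$$v=q(\Phi(P'))-q(\Phi(P))-q(\Phi(B)).$$

Then $v\le\bar q$. Lemma 2(i) gives $dv=\theta(B)$, so $0<dv<r$.

If $Kv\ge0$, then by Lemma 1 the number $dv$ is a nonnegative integer combination of the gaps. By regularity it is $0$ or at least $r$, a contradiction. Therefore $Kv\le-1$, that is,

$$\Phi(P')+1\le\Phi(P)+\Phi(B).$$

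Lemma 2(ii) now gives

$$\Phi(A)\le\Phi(A-P')+\Phi(P')+1\le\Phi(A-P')+\Phi(P)+\Phi(B).\qquad∎$$

This yields our main result.

**Theorem 1.** *Let $J$ be a regular chain with residual $r$. A lifting of its partition inequality is facet-defining for $PX$ if and only if it has the form (6), where $\gamma$ is a vertex of*

$$\{\gamma\in\mathbb R^L:\gamma x\ge G(x)\text{ for all }x\in\mathbb Z^L_+\text{ with }1\le|x|\le r\}. \tag{9}$$

*The polyhedron (9) equals $\Gamma$. One of these facets can be computed in time $n^r$ times a polynomial in the input length.*

*Proof.* Let $\gamma$ belong to (9) and put $\alpha_i=\Phi(c_i)+\gamma_i$ for $i\in L$. We show by induction on $|x|$ that $\alpha x\ge\Phi(cx)$ for all $x\in\mathbb Z^L_+$. This holds for $|x|\le r$.

If $|x|>r$, apply Lemma 3 to the list containing $x_i$ copies of $c_i$. It splits $x$ into two or three nonzero vectors $x^\ell$, and by induction

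$$\Phi(cx)\le\sum_\ell\Phi(cx^\ell)\le\sum_\ell\alpha x^\ell=\alpha x.$$

So (9) equals $\Gamma$, and Proposition 1 gives the characterization.

To find a vertex, choose any linear order $\prec$ on $L$ and compute successively

$$\gamma_l=\max\Big\{\frac{G(x)-\sum_{i\prec l}\gamma_ix_i}{x_l}:\ x\in\mathbb Z^L_+,\ |x|\le r,\ x_l\ge1,\ x_i=0\text{ for }i\succ l\Big\}.$$

Each constraint of (9) is enforced at the last item of its support, and each coordinate is as small as the earlier ones allow. So $\gamma$ is the lexicographic minimum of (9), which is a vertex. In total, at most $\binom{|L|+r}{r}\le n^r$ vectors $x$ are examined. The coordinates of $\gamma$ have a common denominator of at most $r^n$, so all numbers have polynomial length. ∎

For fixed $r$, a most violated facet of this family at a point $x^*\ge0$ can also be found in polynomial time, by minimizing $\sum_{i\in L}x_i^*\gamma_i$ over (9).

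The bound $r$ is best possible for every regular type with $r\ge2$. In (2) take $k_1=r+1$, and add one item of capacity $d_1+1$. For $x\le r$ we have $x(d_1+1)=D(xK_1)+x$. Hence $G(x)=0$ for $x<r$, while $G(r)=1$.

For $r\le2$ the facets can be listed explicitly. When $r=1$, every chain is regular and no number is open.

**Corollary 1.** *For a chain with $r=1$, the only facet-defining lifting is (3) with $\alpha_i=\Phi(c_i)$.*

In this case $\Phi$ is subadditive, and the corollary is an instance of sequence-independent lifting [2]; compare [10, 17].

For $r=2$, define a graph $H$ on $L$ by joining $i$ and $l$ whenever $\Phi(c_i+c_l)>\Phi(c_i)+\Phi(c_l)$. We allow $i=l$. A loop counts as an odd cycle, and a stable set contains no node with a loop.

**Corollary 2.** *For a regular chain with $r=2$, the facet-defining liftings correspond bijectively to the stable sets $S$ of $H$ such that deleting $S$ and its neighbors leaves no bipartite component. The facet for $S$ is (6) with $\gamma_i=0$ on $S$, $\gamma_i=1$ on the neighbors of $S$, and $\gamma_i=1/2$ elsewhere.*

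*Proof.* By Lemma 2(ii), system (9) reduces to $\gamma\ge0$ and $\gamma_i+\gamma_l\ge1$ for the edges of $H$. We use the standard half-integrality argument for this system (cf. [14]).

A feasible $\gamma$ is a vertex if and only if every component of the graph of tight edges contains a node of value $0$ or an odd cycle. In the first case all values in the component are $0$ or $1$. In the second case they are all $1/2$. So at a vertex, the nodes of value $1$ are exactly the neighbors of the stable set $S$ of zeros. All edges between the remaining nodes are tight, so their components are not bipartite. Conversely, each vector described is feasible and meets the criterion. ∎

## 4. Lifted rounding and MIR inequalities

Chains of length two give the direct extension of Theorem 8 of [17].

**Corollary 3.** *Let $l<j$, and suppose that $c_j$ divides none of $b,b+1,\dots,b+c_l-1$. Put $\kappa=\lceil\rho_j(b)/c_l\rceil$. Then $(j,l)$ is a regular chain with residual $r=\rho_j(b)-(\kappa-1)c_l\le c_l$, and*

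$$\Phi(a)=\kappa\Big\lfloor\frac a{c_j}\Big\rfloor+\min\Big\{\kappa,\Big\lfloor\frac{\rho_j(a)+c_l-r}{c_l}\Big\rfloor\Big\}\qquad(0\le a\le b).$$

*Thus (6) and (9) give all facet-defining inequalities of the form*

$$x_l+\kappa x_j+\sum_{i\ne l,j}\alpha_ix_i\ge\kappa\lceil b/c_j\rceil,$$

*and one of them can be computed in time $n^{c_l}$ times a polynomial.*

*Proof.* The hypothesis says that $c_j-r_1=k_1c_j-b\ge c_l$. So $r_1=\rho_j(b)$ and $k_2=\kappa$. As $\kappa c_l=r_1-r+c_l$, we get $g_1=c_j-\kappa c_l\ge r$. The formula for $\Phi$ is the count in Lemma 2(i). The rest is Theorem 1. ∎

If $c_l=1$, then $\kappa=\rho_j(b)$ and $r=1$, and the unique facet obtained is (1). The lifted 2-partition inequality of [17] for the pair $(j,l)$, when it is defined, is a valid lifting of the same partition inequality. By Proposition 1, it is dominated by a convex combination of the facets in Corollary 3.

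We next decide when (1) itself is facet-defining. We treat at once any chain with $r<d_p$, regular or not. Setting $\gamma_i=\theta(c_i)/r$ in (6) and multiplying by $r$ gives

$$r\sum_tK_tx_{j_t}+r\sum_{i\in N^0}\Phi(c_i)x_i+\sum_{i\in L}\theta(c_i)x_i\ge rK_0. \tag{10}$$

This is the $p$-step MIR inequality [11] with parameters $d_1,\dots,d_p$. For $J=(j)$ it is (1).

For $x\in\mathbb Z^L_+$, write

$$\theta x=\sum_{i\in L}\theta(c_i)x_i,\qquad Qx=\sum_{i\in L}x_i\,q(\Phi(c_i)).$$

Let $\tau(t)$ be the smallest index $\tau\le t$ such that $g_\ell=0$ for all $\tau\le\ell<t$. Consider the conditions

$$\sum_{\ell=\tau(t)}^tK_\ell\,(\bar q-Qx)_\ell\ge0\qquad(t=1,\dots,p). \tag{11}$$

When all gaps are positive, they say that $Qx\le\bar q$.

**Lemma 4.** *Let $J$ be any chain and $x\in\mathbb Z^L_+$.*

(i) *If $G(x)\ge1$, then $\theta x\ge r+d_p(G(x)-1)$.*

(ii) *If $\theta x=r$, then $G(x)=1$ if and only if (11) holds.*

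*Proof.* By Lemma 2(i), $cx=d\,Qx+\theta x$ and $\sum_i\Phi(c_i)x_i=K\,Qx$. Substituting $v=\bar q-Qx-y$ in the definition of $\Phi$ gives

$$G(x)=1+\max\{Kv:v\in\mathbb Z^p,\ v\le\bar q-Qx,\ dv\le\theta x-r\}.$$

Part (i) follows by applying Lemma 1 to an optimal $v$.

Let $\theta x=r$, so that $G(x)\le1$ by (i). By Lemma 1, $G(x)=1$ if and only if some integer $v\le\bar q-Qx$ has $w\ge0$, with $w_t=0$ whenever $g_t>0$. For such a $v$ we have $w_{\tau(t)-1}=0$. Hence $\sum_{\ell=\tau(t)}^tK_\ell v_\ell=K_tw_t\ge0$, which implies (11).

Conversely, assume (11). For $t=1,\dots,p$ in turn, set $v_t=(\bar q-Qx)_t$ if $g_t=0$, and $v_t=-k_tw_{t-1}$ if $g_t>0$. In the first case, (11) says that $w_t\ge0$. In the second case $w_t=0$, and (11) says that $v_t\le(\bar q-Qx)_t$. So $v$ has the required properties. ∎

**Theorem 2.** *Let $J$ be a chain with $r<d_p$. Let $\mathcal T$ be the set of $x\in\mathbb Z^L_+$ that satisfy $\theta x=r$ and (11). Then (10) defines a face of $PX$ of dimension $n-1-|L|+\operatorname{rank}\mathcal T$. In particular, it is facet-defining if and only if $\operatorname{rank}\mathcal T=|L|$.*

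*Proof.* Lemma 4(i) gives $\theta x\ge rG(x)$ for all $x$, so (10) is valid. Suppose that equality holds for some $x\ne0$. Then $G(x)\ge1$. Since $d_p>r$, Lemma 4(i) forces $G(x)=1$ and $\theta x=r$. By Lemma 4(ii), the nonzero vectors with equality are therefore exactly those of $\mathcal T$. Now apply (7). ∎

Taking $J=(j)$ gives the exact form of Yaman's theorem.

**Corollary 4.** *Let $\rho_j(b)>0$ and $L=\{i:0<\rho_j(c_i)<\rho_j(b)\}$. Inequality (1) is facet-defining for $PX$ if and only if the system*

$$\sum_{i\in L}\rho_j(c_i)x_i=\rho_j(b),\qquad\sum_{i\in L}\Big\lfloor\frac{c_i}{c_j}\Big\rfloor x_i\le\Big\lfloor\frac b{c_j}\Big\rfloor,\qquad x\in\mathbb Z^L_+$$

*has $|L|$ linearly independent solutions.*

If $c_1=1$, the vectors $e_i+(\rho_j(b)-\rho_j(c_i))e_1$, $i\in L$, are such solutions.

*Example 1.* Let $X=\{x\in\mathbb Z^5_+:3x_1+7x_2+11x_3+15x_4+23x_5\ge30\}$. For $j=3$, the system of Corollary 4 has four variables and only the solutions $2e_4$ and $e_2+e_5$. So (1) defines a face of dimension 2.

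The chain $(3,1)$ has $k_1=k_2=3$ and $g_1=r=2$, so it is regular. The values of $D$ are $0,3,6,11,14,17,22,25,28$. Hence $L=\{2,4,5\}$, with $\Phi(7)=2$, $\Phi(15)=4$ and $\Phi(23)=6$. The graph $H$ consists of the edge $\{2,5\}$ and a loop at 4. By Corollary 2, the inequality $x_1+3x_3\ge9$ has exactly two facet-defining liftings. Multiplied by 2, they are

$$2x_1+4x_2+6x_3+9x_4+14x_5\ge18,$$
$$2x_1+6x_2+6x_3+9x_4+12x_5\ge18.$$

The two-step MIR inequality with parameters $11$ and $3$ is their average, so it is not facet-defining. The lifted 2-partition inequality (37) of [17] is $2x_1+6x_2+6x_3+10x_4+13x_5\ge18$, which the second facet strictly dominates.

## 5. Complexity results

We now show that regularity and the exponent in Theorem 1 are both needed. Data are encoded in binary. We call a computational task NP-hard if a polynomial-time algorithm for it would imply P = NP.

**Theorem 3.** *Given $c$ and $b$, it is NP-hard to compute a nontrivial facet-defining inequality of $PX$.*

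*Proof.* It is NP-complete to decide whether a positive integer $T$ is a nonnegative integer combination of given distinct positive integers $u_i$ [12].

We first make the target coprime to the given numbers. Let $P=2\prod_iu_i$. Replace each $u_i$ by $Pu_i$, add the number $PT+1$, and replace $T$ by $2PT+1$. The added number must be used by parity, and it cannot be used twice, so the answer is unchanged. After renaming, the $u_i$ are distinct, there are at least two of them, and each is at least 2. Moreover, $U=\prod_iu_i$ is larger than $T$ and coprime to $T$.

Compute $V\in\{2,\dots,U+1\}$ with $VT\equiv-1\pmod U$. Take the capacities $U$ and $Vu_i$, for all $i$, and the demand $b=UV-1$. The capacities are distinct because $V\nmid U$. They are proper divisors of $UV$, and so they are smaller than $b$.

Suppose that $Ux_0+V\,ux=b$ in nonnegative integers. Then $ux\equiv T\pmod U$ and $ux<U$, so $ux=T$. Conversely, $ux=T$ extends to such a solution with $x_0=V-(VT+1)/U\ge0$.

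So if $T$ is representable, the inequality $cx\ge UV$ is not valid for $PX$. If $T$ is not representable, this inequality is valid. In that case $PX=\{x\ge0:cx\ge UV\}$, since all capacities divide $UV$. Hence the computed inequality is a positive multiple of $cx\ge UV$ if and only if $T$ is not representable. ∎

The next theorem shows that, for any irregular type, the lifting problem contains the facet structure of an arbitrary integer knapsack cover polyhedron.

**Theorem 4.** *Fix a type that is not regular. Let $X'=\{x\in\mathbb Z^\nu_+:ux\ge B\}$, with integers $0<u_1<\dots<u_\nu<B$ and $B\ge3$. One can construct in polynomial time an instance and a chain of the given type such that $c_1=d_p$, $|L|=\nu$, and*

$$\Gamma=\{\gamma\in\mathbb R^\nu_+:\gamma x\ge1\text{ for all }x\in X'\}.$$

*Consequently, (6) is facet-defining for $PX$ if and only if $\gamma x\ge1$ is facet-defining for $\operatorname{conv}(X')$.*

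*Proof.* Choose $s$ with $0<g_s<r$. Then $s<p$. Put

$$\eta=\lceil r/g_s\rceil-1\ge1,\qquad\kappa=B-1,\qquad M=\eta\kappa,$$

so that $\eta g_s<r\le(\eta+1)g_s$.

In (2), take $k_{s+1}=\kappa$, and $k_t=2M+1$ for the other $t\ge2$. This determines $d$ and $K$. Let

$$a=d_1+d_s-d_{s+1}>d_1,\qquad\varphi=K_1+K_s-K_{s+1}>K_1.$$

Take $k_1=\lfloor2M\varphi/K_1\rfloor+1$, which determines $b$. Then

$$2M\varphi<K_0\le(2M+1)\varphi. \tag{12}$$

For $1\le\mu\le2M$, let $\lambda=\lceil\mu/\kappa\rceil$ and

$$q=\mu e_1+(\mu-\lambda)e_s+(\lambda\kappa-\mu)e_{s+1}.$$

This vector is nonnegative, and $q_t\le k_t-1$ for $t\ge2$. Since $K_s=\kappa K_{s+1}$, we have $Kq=\mu\varphi<K_0$, and so also $q_1\le k_1-1$. Thus $q=q(\mu\varphi)$. Computing $dq$ gives

$$\mu a=D(\mu\varphi)+\lambda g_s.$$

Lemma 2(i) and (4) now give the first two of the following facts, and (12) gives the third.

- If $1\le\mu\le M$, then $0<\lambda g_s<r$. So $\mu a$ is open and $\Phi(\mu a)=\mu\varphi$.
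- If $M<\mu\le2M$, then $r\le\lambda g_s<2r\le d_p+r$. So $\Phi(\mu a)=\mu\varphi+1$.
- If $\mu>2M$, then $\Phi(\mu a)\le K_0\le\mu\varphi$.

Complete the instance with $\nu$ items of capacities $\eta u_ia$. These are distinct and larger than $d_1$. As $\eta u_i\le M$, they are open, and hence smaller than $b$. For $x\in\mathbb Z^\nu_+$ and $\mu=\eta\,ux$, we have $G(x)=\Phi(\mu a)-\mu\varphi$. So $G(x)=1$ if $B\le ux\le2B-2$, and $G(x)\le0$ otherwise.

Every minimal point of $X'$ satisfies $ux\le2B-2$, so $\Gamma$ is as claimed. Thus $\Gamma$ is the blocker of $\operatorname{conv}(X')$, and its vertices are exactly the $\gamma$ for which $\gamma x\ge1$ defines a facet of $\operatorname{conv}(X')$ [7]. Proposition 1 completes the proof. ∎

Theorems 1, 3 and 4 combine into a dichotomy.

**Corollary 5.** *Fix a type, and consider the task of computing one facet-defining lifting for a given chain of that type. It is solvable in polynomial time if the type is regular, and it is NP-hard otherwise.*

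For $1\le\sigma<m$, the type $(\sigma,m;m)$ is irregular. Its instances in Theorem 4 have a chain $(j,1)$ with $c_1=m$, and $b+\sigma$ is the only multiple of $c_j$ among $b,\dots,b+m-1$. So, unless P = NP, none of the numbers $b+1,\dots,b+c_l-1$ can be dropped from the hypothesis of Corollary 3.

It remains to examine the exponent. The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. We use a standard consequence, which follows from the sparsification lemma [9] and the textbook reduction from 3-SAT to subset sum. Under ETH, there is $\delta\in(0,1/2]$ such that subset sum with $\nu$ positive integers of $O(\nu)$ bits cannot be solved in time $2^{\delta\nu}\nu^{O(1)}$. The grouping step below is the usual one in lower bounds for $k$-SUM; cf. [15].

**Theorem 5.** *Assume ETH, and fix an integer $m\ge1/\delta$. No algorithm computes a facet-defining lifting for all regular chains $(j,1)$ with $c_1=m$ in time $O(I^{\delta m})$, where $I$ is the input length.*

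*Proof.* Take a subset sum instance with numbers $a_1,\dots,a_\nu$ and target $A<W=1+\sum_ia_i$. Divide the numbers into groups $0,\dots,m-1$ of size at most $\lceil\nu/m\rceil$. Let $\mathcal U$ consist of all numbers $\sigma+mW(m+1)^\ell$, where $\sigma$ is a subset sum of group $\ell$. Put

$$T=A+mW\sum_{\ell=0}^{m-1}(m+1)^\ell.$$

Every element of $\mathcal U$ is smaller than $T$.

Consider a sum of $m$ elements of $\mathcal U$, with repetition allowed. Its $\sigma$-parts total less than $mW$. By uniqueness of base $m+1$ expansions, the sum equals $T$ exactly when it uses one element from each group and its $\sigma$-parts total $A$.

Use (2) with the regular type $(m,m;m)$ and $\bar q=(T,(m-1)T)$. For each $u\in\mathcal U$, add an item of capacity $ud_1+(T-u)m+1$. This capacity is open, with digit vector $(u,T-u)$ and $\theta$-value 1.

By Lemma 4, a vector with $|x|\le m$ has $G(x)\ge1$ if and only if $|x|=m$ and $Qx\le\bar q$. For $|x|=m$, the last condition reads

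$$\sum_u ux_u\le T,\qquad mT-\sum_uux_u\le(m-1)T,$$

that is, $\sum_uux_u=T$. By Theorem 1, $0\in\Gamma$ if and only if the subset sum instance has no solution. In that case $0$ is the only vertex of $\Gamma$. So any one facet-defining lifting decides the instance.

The construction has length, and takes time, at most $2^{\nu/m}\nu^{O(1)}$. The supposed algorithm would therefore solve subset sum in time $2^{\delta\nu}\nu^{O(1)}$. ∎

## 6. Conclusion

The assumption $c_1=1$ in Yaman's theorem forces the residual to be 1, so that items can be lifted independently. For a regular chain with residual $r$, it is enough to lift against $r$ units at a time, and this yields every facet-defining lifting. Unless P = NP, the regular types are exactly the fixed types for which such a facet can be found in polynomial time. Under ETH, the exponent of the running time must grow linearly with $r$.

Two questions remain. Our lower bound for $c_1=2$ concerns liftings of a prescribed partition inequality. We do not know whether, for fixed $c_1$ and every $j$, some nontrivial facet through $\lceil b/c_j\rceil e_j$ can be found in polynomial time. We have also not tested the new facets computationally, and it would be useful to know whether they help on the pallet design instances of [17].
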